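# Which Densities Can Model Integration on Trees Express?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted model integration (WMI) can be reduced to unweighted model integration by encoding weights with auxiliary real variables. Search-based integration needs the resulting primal graph to be a tree, and the known reduction guarantees this only for special monomial weights. We determine what any density-preserving reduction can achieve. Among densities that are bounded away from zero on their support, we characterize the marginals of unweighted SMT($\mathcal{LRA}$) theories with tree primal graphs. Smoothness across the boundaries of polynomial pieces limits distances in the tree, and interacting boundaries must follow disjoint paths. For a positive $C^{n-1}$ piecewise polynomial on an $n$-dimensional box, the question becomes the quartet compatibility problem of phylogenetics, and this degree of smoothness is optimal. Deciding whether a tree encoding exists is therefore NP-hard.

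## 1 INTRODUCTION

Weighted model integration (WMI) describes a density by a logical theory over real variables together with a weight function (Belle et al., 2015). Its unweighted case, model integration (MI), asks for the volume of the solution set.

Zeng and Van den Broeck (2019) gave a search algorithm for MI on theories whose primal graph is a tree. To handle weights, they introduce auxiliary variables whose feasible volume equals the weight. A footnote in their paper points out that their treewidth guarantee needs the weights to sit on univariate literals. Zeng et al. (2020a) later determined the weights for which this particular reduction keeps a tree.

Other reductions could do more. An auxiliary real variable can carry a discrete choice and a continuous value at once, and a new tree need not resemble the original primal graph. This suggests a question about expressive power: *which densities arise from an unweighted tree theory by integrating out some of its variables?*

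We answer it for all densities that are bounded away from zero on their support. We first identify three local conditions that a tree of hidden variables imposes on a density. We then prove that these are its only linear constraints, and that the negative coefficients in the resulting representation can be removed without creating cycles. For smooth densities the answer is purely combinatorial. For theories with a genuine two-variable constraint on every edge, it shows that products of univariate weights are exactly the ones that can be eliminated.

## 2 BACKGROUND

A *theory* is a quantifier-free SMT($\mathcal{LRA}$) formula in conjunctive normal form, with rational coefficients and a bounded solution set. We use real variables only, since they can simulate Boolean ones (Zeng and Van den Broeck, 2019). The *primal graph* joins two variables when they share a clause. A theory is *on* a tree $T$ if its primal graph is a subgraph of $T$. Such a theory is a conjunction of two-variable relations, one per edge.

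**Definition 2.1 (Tree Marginal).** Let $\theta(\boldsymbol x,\boldsymbol y)$ have *observed* variables $\boldsymbol x=(x_i)_{i\in X}$, where $X=\{1,\dots,n\}$, and *hidden* variables $\boldsymbol y$. Its *marginal* is the function
$$\boldsymbol x\mapsto\operatorname{vol}\{\boldsymbol y:\theta(\boldsymbol x,\boldsymbol y)\}.$$
A *tree marginal* is the marginal of a theory on some tree.

We identify functions that agree almost everywhere. A WMI problem $(\theta,w)$ has the unnormalized density $f=w\cdot\mathbf 1[\theta]$. A theory $\theta'$ has marginal $f$ exactly when
$$\operatorname{WMI}(\theta\wedge q,w)=\operatorname{MI}(\theta'\wedge q)$$
for every query $q(\boldsymbol x)$. This is what we mean by a density-preserving reduction.

**Example 2.2.** Write $t_+=\max(t,0)$ and consider four densities on the unit square:
$$\begin{aligned}
f_1&=1+\mathbf 1[x_1>x_2], & f_2&=1+(x_1-x_2)_+,\\
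f_3&=1+x_1x_2+(x_1-x_2)_+, & f_4&=1+x_1x_2+(x_1-x_2)_+^2 .
\end{aligned}$$
The constraints $(x_2<y)\wedge(y<x_1\vee 2<y<3)$ show that $f_2$ is a tree marginal. We will see that $f_4$ is one too, while $f_1$ and $f_3$ are not.

A *piecewise polynomial* is a function that equals a polynomial with rational coefficients on each cell of a finite rational hyperplane arrangement. It is *gapped* if it has bounded support and takes its values in $\{0\}\cup[\varepsilon,\infty)$ for some $\varepsilon>0$. For instance, any theory has a gapped density if its polynomial literal weights are strictly positive on a closed bounding box.

## 3 STRUCTURE IN TREE MARGINALS

This section describes the traces that a tree of hidden variables leaves in a marginal.

### 3.1 CREASES

Let $f$ be a piecewise polynomial and $H=\{\ell=0\}$ a hyperplane. The *scope* of $H$ is the set of variables that occur in $\ell$. We call $H$ *slanted* if its scope has at least two elements. A *generic* point of an affine subspace is one outside a suitable finite union of proper affine subspaces.

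**Definition 3.1 (Crease).** At a generic point of $H$, the *jump* $\Delta_Hf$ is the polynomial of $f$ on the side $\ell>0$ minus its polynomial on the side $\ell<0$. We call $H$ a *crease* if some jump across it is a nonzero polynomial. Its *order* is the largest $r$ such that $\ell^r$ divides all jumps across it. We call $f$ *pairwise* if every crease has at most two variables in its scope.

Order $0$ means a discontinuity, and order at least $r\ge1$ means that $f$ is $C^{r-1}$ across the crease.

We examine pairwise functions with two kinds of linear operators, called *probes*:

- the derivative $\partial_i$, taken piece by piece, with scope $\{i\}$;
- the jump $\Delta_H$ across a hyperplane with scope $\{i,j\}$.

Probes with disjoint scopes can be composed, and they commute. In particular, $\Delta_H\Delta_{H'}f$ is the alternating sum of the four polynomials around a generic point of $H\cap H'$. Two probes *interact in $f$* if their scopes are disjoint and their composition does not annihilate $f$.

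### 3.2 LATENT TREES

**Definition 3.2 (Latent Tree).** A *latent tree* is a tree in which every observed variable $i$ is a leaf whose neighbor $\pi(i)$ is hidden. The *footprint* of $\partial_i$ is $\{\pi(i)\}$. The footprint of a hyperplane with scope $\{i,j\}$, and of its jump probe, is the set of hidden vertices on the path from $i$ to $j$.

**Definition 3.3 (Fit).** A piecewise polynomial $f$ *fits* a latent tree $T$ if

- **(F1)** $f$ is pairwise;
- **(F2)** the order of each slanted crease is at least the size of its footprint;
- **(F3)** probes that interact in $f$ have disjoint footprints.

Given the pieces of $f$, these conditions amount to finitely many polynomial identities. Informally, each integration along a path adds one order of smoothness, and one real variable cannot serve two independent probes.

A *weighted $T$-marginal* is a function $\int p(\boldsymbol y)\,\mathbf 1[\theta(\boldsymbol x,\boldsymbol y)]\,d\boldsymbol y$, where $\theta$ is a theory on $T$ and $p$ is a rational polynomial in the hidden variables. We allow $p$ to take negative values.

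**Proposition 3.4.** *For a latent tree $T$, every weighted $T$-marginal is a piecewise polynomial that fits $T$.*

All deferred proofs are in Appendix A.

**Example 3.5.** Let $f$ be pairwise, continuous and piecewise linear on a box, and zero outside it. Every slanted jump is a constant multiple of the equation of its crease. Hence no two probes interact, and $f$ fits the star with one hidden center.

## 4 WEIGHT ELIMINATION ON TREES

We now prove converses to Proposition 3.4, first for latent trees and then for arbitrary trees.

### 4.1 SIGNED REPRESENTATIONS

**Theorem 4.1.** *A piecewise polynomial with bounded support fits a latent tree $T$ if and only if it is a finite sum of weighted $T$-marginals.*

This is the main technical step. Near each vertex of its arrangement, the function is described by a rational Laplace transform. Condition (F3) forces the poles of this transform to follow the edges of $T$, and condition (F2) bounds its growth. Together they yield a partial fraction expansion whose terms are transforms of integrals over $T$.

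### 4.2 REMOVING THE SIGNS

**Theorem 4.2.** *A gapped density fits a latent tree $T$ if and only if it is the marginal of an unweighted theory on a tree obtained from $T$ by attaching hidden leaves to hidden vertices.*

The proof cuts the domain into small boxes. On each box, a marginal is a constant plus a term of small hidden volume. Such a term can be subtracted by complementing constraints, at the price of a small constant.

The gap cannot simply be dropped. The density $(x^2-2)^2$ on $[0,2]$ fits the one-edge latent tree, but it is not the marginal of any theory. Indeed, up to a null set, a solution set is a finite disjoint union of full-dimensional rational polytopes. The section volume of each is positive and continuous inside an interval with rational endpoints, and zero outside it. Near $\sqrt2$, a marginal is therefore either zero or bounded away from zero.

### 4.3 GENERAL TREES

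The *factor graph* of a product $\prod_s f_s(\boldsymbol x_{X_s})$ joins each factor $s$ to the variables in $X_s$.

**Theorem 4.3 (Characterization).** *A gapped density is a tree marginal if and only if it is a product whose factor graph is a forest and in which each factor is either*

1. *the indicator of a theory in two variables, or*
2. *a gapped density that fits a latent tree on its variables.*

Factors of the second kind are continuous across slanted creases. A tree marginal can therefore be discontinuous across a slanted crease only by dropping to zero, which rules out $f_1$ in Example 2.2. Often the factorization is forced to be trivial.

**Corollary 4.4.** *Let $n\ge2$, and let $f$ be a gapped density whose support is a box. Suppose that each polynomial piece inside the box is irreducible over $\mathbb Q$ and involves all $n$ variables. Then $f$ is a tree marginal if and only if it fits some latent tree.*

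This applies to $f_3$. Its crease has order one, so (F2) forces $\pi(1)=\pi(2)$. Since $\partial_1\partial_2f_3\ne0$, condition (F3) fails. In contrast, $f_4$ fits the path with two hidden vertices.

## 5 CONSEQUENCES

### 5.1 SMOOTH DENSITIES

A pairwise function has the *quartet* $ij|kl$ if two jump probes with scopes $\{i,j\}$ and $\{k,l\}$ interact in it. A set of quartets is *compatible* if there is a tree with leaf set $X$ in which, for each of its members $ij|kl$, the paths from $i$ to $j$ and from $k$ to $l$ are vertex-disjoint.

**Theorem 5.1.** *Let $n\ge2$. Let $f$ be a piecewise polynomial that is positive and $C^{n-1}$ on a closed box in $\mathbb R^n$, and zero outside it. Then $f$ is a tree marginal if and only if it is pairwise and its quartets are compatible. For every $n\ge2$, the statement is false with $C^{n-2}$ in place of $C^{n-1}$.*

**Example 5.2.** For a set $\mathcal Q$ of quartets, define on $[0,1]^n$
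$$f_{\mathcal Q}=1+\sum_{ij|kl\in\mathcal Q}(x_i-x_j)_+^n\,(x_k-x_l)_+^n .$$
This density is $C^{n-1}$ and pairwise, and its quartets are exactly $\mathcal Q$. It is a tree marginal for $\mathcal Q=\{12|34\}$, but not for $\mathcal Q=\{12|34,\,13|24\}$.

Quartet compatibility is NP-complete (Steel, 1992), so the example gives the following.

**Corollary 5.3.** *It is NP-hard to decide whether a density, given by an arithmetic expression using $(\cdot)_+$, is a tree marginal.*

### 5.2 WEIGHTS ON A CONSTRAINED TREE

Every univariate piecewise polynomial fits the one-edge latent tree. By Theorem 4.2, every gapped univariate weight can be eliminated by a pendant tree of height at most two, whatever the signs of its coefficients. When the edges of the primal graph carry genuine constraints, nothing more is possible.

**Corollary 5.4.** *Let $\theta(\boldsymbol x)$ be a theory on a tree with vertex set $X$, such that $\mathbf 1[\theta]$ has a crease with scope $\{i,j\}$ for every edge $ij$. Let $w$ be a piecewise polynomial with $w\ge\varepsilon>0$ on the solutions of $\theta$. Then $w\cdot\mathbf 1[\theta]$ is a tree marginal if and only if $w$ agrees on these solutions with a product of gapped univariate functions.*

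**Example 5.5.** The street model of Zeng and Van den Broeck (2019) bounds each house price by the size of the house and imposes $\mathit{sqft}_i\le\mathit{sqft}_{i+1}+\mathit{offset}$. Its real part satisfies the hypothesis when $0<\mathit{offset}<200$. Hence no density-preserving reduction turns the weight $\prod_i(1+\mathit{sqft}_i\,\mathit{sqft}_{i+1})$ into a tree MI problem.

## 6 RELATED WORK

The closest result is Theorem 12 of Zeng et al. (2020a). It states that the reduction of Zeng and Van den Broeck (2019) preserves trees exactly for monomial weights on univariate literals or on literals confined to unit clauses. That theorem concerns one reduction, whereas Theorem 4.3 covers all density-preserving ones. Zeng et al. (2020a) also integrate weights directly by message passing, and Zeng et al. (2020b) prove hardness results in terms of treewidth and diameter. Chakraborty et al. (2015) eliminate weights in the Boolean setting.

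Explaining observed dependencies by a hidden tree goes back at least to Pearl and Tarsi (1986) and Xu and Pearl (1987). Complete descriptions are known for binary models (Zwiernik and Smith, 2011) and Gaussian models (Shiers et al., 2016). There, quartets appear through constraints on moments. Here they come from singularities of the density.

Our proof uses the exponential valuation on polyhedra (Lawrence, 1991; Pukhlikov and Khovanskii, 1992) and the theorem of Brion (1988). The link between poles and piecewise polynomials is developed by Brion and Vergne (1999). The functions in Claim A.4 are multivariate truncated powers (Dahmen, 1980). Claim A.2 is a normality statement for the algebra studied by Orlik and Terao (1994) and Proudfoot and Speyer (2006), and we prove it only for completeness. Subdividing to obtain positivity is familiar from Bernstein certificates, where zeros are also an obstruction (Sloth, 2017).

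## 7 CONCLUSIONS

We characterized the gapped densities that unweighted tree theories can express. The constraints imposed by a latent tree are local, and for sufficiently smooth densities they reduce to quartet compatibility. Our results concern existence, and we do not prove a polynomial bound on the size of the encodings. For densities that approach zero on their support, Proposition 3.4 and Theorem 4.1 still apply, but we leave open exactly when the signs can be removed.

## A PROOFS

The *branches* at a vertex $v$ are the components of $T-v$. The *localization* $\operatorname{loc}_pf$ is the piecewise polynomial that agrees with $f$ near $p$ and has only creases through $p$. We also apply Definition 3.3 to functions of a subset of the observed variables.

The functions that fit $T$ form a rational vector space. By the definitions, fitting is preserved by translating or rescaling variables, localizing, multiplying by univariate step functions, and fixing variables at generic rational values. It is also preserved by differentiating in a direction parallel to all creases.

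### A.1 PROOF OF PROPOSITION 3.4

Choose a rational $a$ below all feasible hidden values, and expand the weight into monomials in the differences $y_v-a$. Following Zeng and Van den Broeck (2019), replace each factor $y_v-a$ by a new hidden leaf $z$ with $a<z<y_v$. Footprints do not change. By linearity, we may assume that $f$ is an unweighted marginal.

**(F1).** Products of pairwise functions are pairwise. Let $F(\boldsymbol x,h)$ be pairwise with bounded support in $h$. Its creases involving $h$ have the form $h=\beta$, where the *breakpoint* $\beta$ is a constant or an affine function of one variable. Consider the arrangement formed by the other creases and the hyperplanes $\beta=\beta'$. On each cell, the breakpoints have a fixed order, so $\int F\,dh$ is a polynomial. Thus integration preserves being a pairwise piecewise polynomial.

For the other two conditions, we *split the integral at a point $z$*. That is, we cut the range of $h$ at rational constants into intervals, each containing at most one of the distinct values $\beta(z)$, and none at an endpoint.

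**(F2).** Let $K(x,h)$ and $K'(h,x')$ be piecewise polynomials with bounded support, and let all slanted creases of $K$ have order at least $s\ge0$. We show that those of $\int KK'\,dh$ have order at least $s+1$.

Split at a generic point $z$ of a slanted line. An interval with at most one breakpoint contributes a polynomial near $z$. Distinct breakpoints in one interval agree along the whole line, by genericity. So there are just two, a nonconstant $\alpha(x)$ and a nonconstant $\beta(x')$, and the line is $\alpha=\beta$. On this interval,
$$K=p+\mathbf 1[h>\alpha](h-\alpha)^sq,\qquad K'=p'+\mathbf 1[h<\beta]\,q'$$
for polynomials $p,q,p',q'$. The contribution is a polynomial plus
$$\mathbf 1[\beta>\alpha]\int_\alpha^\beta(h-\alpha)^sqq'\,dh ,$$
and the last integral is divisible by $(\beta-\alpha)^{s+1}$.

Now let $y_1,\dots,y_r$ be the hidden variables between $i$ and $j$. Fix the other observed variables at generic rational values, and integrate out the other hidden variables. What remains has the form
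$$\int K_0(x_i,y_1)K_1(y_1,y_2)\cdots K_r(y_r,x_j)\,d\boldsymbol y .$$
By induction, its slanted creases have order at least $r$. A jump of $f$ across a hyperplane $\{\ell=0\}$ with scope $\{i,j\}$ is therefore divisible by $\ell^r$ for all values of the other variables in a dense subset of an open set. Hence it is divisible by $\ell^r$ as a polynomial.

**(F3).** Let $P,P'$ have disjoint scopes, and let $v$ lie in both footprints. Write $f=\int F\,dh$, where $h=y_v$ and $F$ has one pairwise factor for each branch at $v$. Let $z$ be generic in the intersection of the hyperplanes of the jump probes among $P,P'$, or in $\mathbb R^n$ if there are none. Splitting at $z$ gives $f=\sum_If_I$.

Breakpoints in variables from the two different scopes have different values at $z$. So each interval $I$ contains no breakpoint in the variables of one of the probes, say $P$.

If $P$ is a jump with scope $\{i,j\}$, then $i$ and $j$ lie in different branches, so $F$ has no crease with that scope. By genericity, no crease of $F$ involving $x_i$ or $x_j$ comes near $\{z\}\times I$. Hence $f_I$ is polynomial in $x_i,x_j$ near $z$.

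If $P=\partial_i$, then $v=\pi(i)$ and the factor containing $x_i$ is an indicator. It does not depend on $x_i$ near $\{z\}\times I$.

In both cases $Pf_I=0$ near $z$. Summing over $I$ gives $PP'f=0$. ∎

### A.2 PROOF OF THEOREM 4.1

One direction is Proposition 3.4. For the other we use the following published facts (see Barvinok, 2008).

There is a linear map $f\mapsto\hat f$ from piecewise polynomials to meromorphic functions of $\xi$ with these properties. If $f$ is a polynomial times the indicator of a polyhedron without lines, then $\hat f$ continues the integral $\int f(\boldsymbol x)e^{-\langle\xi,\boldsymbol x\rangle}d\boldsymbol x$. If the polyhedron contains a line, then $\hat f=0$. If $f$ has bounded support, Brion's theorem, applied to each cell, gives
$$\hat f=\sum_p\widehat{\operatorname{loc}_pf},\tag{1}$$
where $p$ runs over the vertices of the arrangement. These facts are usually stated for indicators. Polynomial factors are obtained by differentiating in $\xi$. The transform obeys the usual rules for affine substitutions and for products in disjoint variables.

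Call $f$ *conic* if all its creases pass through the origin. We use three consequences.

- **(T1)** If all creases of $f$ are parallel to one nonzero vector, then $\hat f=0$.
- **(T2)** If $f$ is conic, then $\hat f$ is a rational function whose denominator is a product of linear forms. It has no pole along $\langle c,\xi\rangle=0$ if $f$ vanishes near $c$ and $-c$. For $\eta\neq0$, the degree of $\hat f(\xi+s\eta)$ in $s$ is at most $-1$.
- **(T3)** If $f$ is conic and each crease not parallel to $u$ has order at least one, then $\widehat{\partial_uf}=\langle u,\xi\rangle\hat f$.

For (T1), every cell of the arrangement of creases contains a line. For (T2), subdivide into simplicial cones. A cone with generators $u_k$ contributes a combination of products $\prod_k\langle u_k,\xi\rangle^{-a_k}$ with all $a_k\ge1$. For (T3), apply the divergence theorem on each cone of a simplicial fan. The facet terms vanish or cancel in pairs.

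Write $\Phi(g)$ for the transform of $g\cdot\mathbf 1[x_1>0]$. Suppose $g$ is conic and all its creases contain a vector $c$ with $c_1=1$. Then
$$g=\sum_m x_1^m\,g_m(x_2-c_2x_1,\dots,x_n-c_nx_1)$$
with conic functions $g_m$. With $\lambda=\langle c,\xi\rangle$, a change of variables gives
$$\Phi(g)=\sum_m m!\,\lambda^{-m-1}\,\hat g_m(\xi_2,\dots,\xi_n).\tag{2}$$

**Claim A.1.** *Let $f$ be conic, $c_1=1$, and $g=\operatorname{loc}_cf-\operatorname{loc}_{-c}f$. Then $\hat f-\Phi(g)$ has no pole along $\langle c,\xi\rangle$.*

*Proof.* The function $f-\mathbf 1[x_1>0]\,g-\operatorname{loc}_{-c}f$ vanishes near $\pm c$. Apply (T2) to it, and (T1) to $\operatorname{loc}_{-c}f$. ∎

**Claim A.2.** *Let $\mathcal A$ be a finite set of nonzero linear forms on a rational vector space $V$, and let $\mathcal D\subseteq V$. Suppose that the common kernel of every subset of $\mathcal A$, including the empty subset, is spanned by members of $\mathcal D$. Let $R$ be a rational function with poles only along $\mathcal A$, such that $R(\xi+s\eta)$ has degree at most $0$ in $s$ for all $\eta\in\mathcal D$. Then $R$ is a polynomial in the reciprocals $1/\alpha$, $\alpha\in\mathcal A$.*

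*Proof.* We use induction on $|\mathcal A|$ and assume that no two forms are proportional. If $\mathcal A$ is empty, then $R$ is a polynomial that is constant along a spanning set of directions, so it is constant.

Otherwise take $\alpha\in\mathcal A$, and suppose $R$ has a pole of order $m\ge1$ along it. Write $\alpha^mR=N/D$, where $D$ is a product of the other forms. For $\eta\in\mathcal D\cap\ker\alpha$, the degree of $D$ along $\eta$ is the number of its factors that do not vanish on $\eta$. Restriction to $\ker\alpha$ preserves this degree and cannot increase that of $N$.

By induction, the restriction of $\alpha^mR$ is a polynomial $F$ in the reciprocals of the other forms. Read $F$ as a function on $V$. Then $R-\alpha^{-m}F$ satisfies the hypotheses and has a pole of lower order along $\alpha$. Repeat until this pole disappears, and apply induction to $\mathcal A\setminus\{\alpha\}$. ∎

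A *braid function* is a piecewise polynomial whose creases all have the form $x_i=x_j$. For a set $A$ of variables, let $\mathbf e_A$ be its indicator vector and put $\xi_A=\sum_{i\in A}\xi_i$.

Let $1\in B\subseteq X$ with $|B|\ge2$, and let $S$ be the smallest subtree of $T$ containing $B$. An edge of $S$ is *inner* if both its ends are hidden. Each edge $e$ of $S$ splits $B$ into two nonempty sets $A$ and $B\setminus A$. On the space $V=\{\xi_B=0\}$, this defines a form $\xi_e=\xi_A$ up to sign.

**Claim A.3.** *Let $g$ be a braid function on $\mathbb R^B$ that fits $T$, and suppose $\Phi(g)$ has at most a simple pole along $\xi_B$. Then its residue $\sigma=(\xi_B\Phi(g))|_V$ is a linear combination of products $\prod_{e\in S}\xi_e^{-k_e}$, where $k_e\ge1$ on inner edges and $k_e=1$ on the others.*

*Proof.* For $a\in B$, the function $g\cdot(\mathbf 1[x_1>0]-\mathbf 1[x_a>0])$ vanishes near $\pm\mathbf e_B$. By (T2) and (2), $\sigma$ is therefore the transform of $g|_{x_a=0}$, with $(\xi_i)_{i\ne a}$ as coordinates on $V$. We may choose $a$ freely.

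*Two variables.* Let $B=\{1,2\}$, and let $S$ have $r$ hidden vertices and hence $r+1$ edges. The jump $J$ of $g$ is divisible by $(x_2-x_1)^r$, so $\sigma$ is a combination of powers $\xi_2^{-k}$ with $k\ge r+1$. If $r\ge2$, an inner edge absorbs the excess exponent.

If $r=1$, the simple pole and (2) imply that $J$ depends only on $x_2-x_1$. Condition (F3) gives $\partial_1\partial_2J=0$. So $J$ is linear, and only $k=2$ occurs.

From now on let $|B|\ge3$ and $R=\sigma\prod_{e\in S}\xi_e$. We check the hypotheses of Claim A.2.

*Poles.* The function $g|_{x_a=0}$ is polynomial on simplicial cones generated by vectors $\pm\mathbf e_A$. So every pole of $\sigma$ lies along some $\xi_A$ with $\emptyset\neq A\subsetneq B$. Put $A'=B\setminus A$. By symmetry we may assume $|A'|\ge2$. Suppose no inner edge induces the split $A|A'$. We show that $R$ has no pole along $\xi_A$.

The smallest subtrees containing $\pi(A)$ and $\pi(A')$ share a vertex $v$, since otherwise an inner edge would separate them. Choose $a\in A$ and $a'\in A'$, and put $G=\operatorname{loc}_{\mathbf e_A}g-\operatorname{loc}_{-\mathbf e_A}g$. By Claim A.1, it suffices to examine the transform of
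$$\mathbf 1[x_a>0]\cdot G|_{x_{a'}=0}.\tag{3}$$

No crease of $G$ joins $A$ to $A'$. So $G\in\mathcal P_A\otimes\mathcal P_{A'}$, where $\mathcal P_A$ is the space of braid functions on $\mathbb R^A$. Let $U_A\subseteq\mathcal P_A$ be the common kernel of the probes with scope in $A$ and with $v$ in their footprint. Define $U_{A'}$ likewise. By (F3), every tensor product of two such probes annihilates $G$. Hence
$$G\in U_A\otimes\mathcal P_{A'}+\mathcal P_A\otimes U_{A'} .$$

The vertex $v$ lies on a path between two members of $A'$. So some branch at $v$ meets $A'$ in a nonempty set $A_0$ with $a'\notin A_0$. All creases of a function in $U_{A'}$ are parallel to $\mathbf e_{A_0}$. By (T1), the second summand contributes nothing to the transform of (3).

If $|A|\ge2$, the same argument, with a branch avoiding $a$, disposes of the first summand. If $A=\{a\}$, then $v=\pi(a)$ and $U_A$ consists of the constants. The first summand then contributes at most a simple pole along $\xi_a$, which is cancelled in $R$ by the edge at $a$. Thus $R$ has poles only along forms of inner edges.

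*Growth.* Fix distinct $i,j\in B$ and put $\eta=\mathbf e_j-\mathbf e_i$. Let $E$ consist of the edges of the path from $i$ to $j$ except the first. For $e\in E$, let $u_e$ be the indicator vector of the members of $B$ that $e$ separates from $i$.

Each crease of $g|_{x_i=0}$ comes from a crease $x_k=x_l$ of $g$. It is parallel to $u_e$ unless $e$ lies on the path from $k$ to $l$. If that path has $r+1$ edges, the crease has order at least $r$ by (F2). At most $r$ of these edges belong to $E$, because $E$ contains only one edge at an observed leaf.

We can therefore apply (T3) successively in all directions $u_e$, $e\in E$. This shows that $\sigma\prod_{e\in E}\xi_e$ is the transform of a conic function, so by (T2) it has degree at most $-1$ along $\eta$. The form of the first edge has degree one along $\eta$, and forms of edges off the path have degree zero. Hence $R$ has degree at most $0$ along $\eta$.

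*Conclusion.* The forms of a set of inner edges vanish exactly when $\xi$ sums to zero on each component left after deleting those edges. This subspace is spanned by vectors $\mathbf e_j-\mathbf e_i$. By Claim A.2, $R$ is a polynomial in the reciprocals of the forms of inner edges. ∎

Next we describe the terms of the expansion. A *plan* on $X'\subseteq X$ is a rooted subforest $F$ of $T$ that consists of $X'$ and some hidden vertices, and whose childless vertices are exactly $X'$. Choose nonzero rationals $c_i$ for $i\in X'$. For $v\in F$, let $\lambda_v=\sum c_i\xi_i$, summed over the observed vertices at or below $v$. A *term* is a product
$$\prod_{v\in F}\lambda_v^{-k_v},\qquad k_v\ge1\text{ for hidden }v,\quad k_v=1\text{ for observed }v.$$

For a set $Z$ of hidden vertices, let $W(X',Z)$ be the space of conic functions on $\mathbb R^{X'}$ that fit $T$ and are annihilated by every probe whose footprint is not contained in $Z$.

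**Claim A.4.** *Consider a term on $X'$ with hidden vertices in $Z$, and a point $\xi^0$ at which no $\lambda_v$ vanishes. The term equals $\hat\tau$ for some $\tau\in W(X',Z)$ whose Laplace integral converges absolutely near $\xi^0$. The restriction of $\tau$ to any rational box is a weighted marginal on $T-(X\setminus X')$.*

*Proof.* Put $y_i=x_i/c_i$ for $i\in X'$. Let $d_v=y_v-y_{\operatorname{parent}(v)}$, with $d_v=y_v$ at roots, and let $s_v$ be the sign of $\lambda_v(\xi^0)$. Define
$$\tau(\boldsymbol x)=\int\prod_{v\in F}\mathbf 1[s_vd_v>0]\,d_v^{\,k_v-1}\;d\boldsymbol y,$$
integrating over the hidden vertices of $F$. We have $\langle\xi,\boldsymbol x\rangle=\sum_v\lambda_vd_v$. Changing to the variables $d_v$ shows that the Laplace integral converges near $\xi^0$ to a nonzero rational multiple of the term. We rescale $\tau$ accordingly.

On the domain of integration, $\langle\xi^0,\boldsymbol x\rangle=\sum_v|\lambda_v(\xi^0)||d_v|$. So the domain is bounded over any box. Its constraints follow the edges of $T$, and the weight involves only hidden variables because $k_i=1$ for observed $i$. Letting unused hidden variables range over $[0,1]$ gives a weighted marginal.

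By Proposition 3.4 and positive homogeneity, $\tau$ is conic and fits $T$. It is a product over the components of $F$, so the footprints of its creases lie in $F$. Finally, $\partial_i\tau=0$ if $i$ is isolated in $F$, and otherwise $\pi(i)\in F$. ∎

**Claim A.5.** *If $f\in W(X',Z)$, then $\hat f$ is a rational linear combination of terms on $X'$ with hidden vertices in $Z$.*

*Proof.* We use induction on $|X'|$, the empty case being trivial. Relabel so that $1\in X'$.

*Step 1: removing the poles that involve $\xi_1$ and another variable.* Suppose $\hat f$ has a pole of order $M+1$ along $\lambda=\langle c,\xi\rangle$, where $c_1=1$ and the support $B$ of $c$ has at least two elements. Let $C=X'\setminus B$, and let $S$ be the smallest subtree containing $B$. Put
$$g=\partial_c^M(\operatorname{loc}_cf-\operatorname{loc}_{-c}f)\in W(X',Z).$$
By Claim A.1 and (2), $\Phi(g)$ has a simple pole along $\lambda$, with residue $(\lambda^{M+1}\hat f)|_{\lambda=0}$.

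Each crease of $g$ contains $c$ and has at most two variables. So it has the form $x_i/c_i=x_j/c_j$ with $i,j\in B$, or its scope lies in $C$. Take a shortest representation
$$g=\sum_sa_s(\boldsymbol x_B)\,b_s(\boldsymbol x_C).$$
The span of the $a_s$ is the span of the functions obtained from $g$ by fixing $\boldsymbol x_C$ generically. It therefore lies in $W(B,Z)$. Likewise, the span of the $b_s$ lies in $W(C,Z)$. Change bases so that $\Phi(a_1),\dots,\Phi(a_q)$ are linearly independent and $\Phi(a_s)=0$ for $s>q$. Since $\Phi(g)\ne0$, we have $q\ge1$.

We use the following observation.

> $(*)$ Let $v$ be a hidden vertex of $S$. If a combination $a$ of the $a_s$ has no crease with $v$ in its footprint, then $\Phi(a)=0$.

Indeed, take a branch at $v$ that meets $B$ and avoids $1$. The restriction of $c$ to this branch is parallel to all creases of $a\cdot\mathbf 1[x_1>0]$, so (T1) applies.

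Applying $(*)$ to $a_1$ shows that all hidden vertices of $S$ lie in $Z$. Next, let $P$ be a probe with scope in $C$ whose footprint contains a vertex $v$ of $S$. For any linear functional $\varphi$, condition (F3) shows that $\sum_s\varphi(Pb_s)\,a_s$ satisfies the hypothesis of $(*)$. Hence $\varphi(Pb_s)=0$ for $s\le q$. This proves
$$b_s\in W(C,Z\setminus S)\qquad(s\le q).$$

Change bases among the first $q$ summands so that the nonzero $\hat b_s$ are linearly independent, and discard the summands with $\hat b_s=0$. Since $\Phi(g)=\sum_s\Phi(a_s)\hat b_s$ has a simple pole along $\lambda$, formula (2) shows that each remaining $\Phi(a_s)$ has at most a simple pole there.

After rescaling the variables by the $c_i$, Claim A.3 expands the residue of $\Phi(a_s)$. Root $S$ at $\pi(1)$. Its edge forms become the forms $\pm\lambda_v$ of the non-root vertices, and its root has the form $\lambda$. By induction, $\hat b_s$ is a combination of terms whose plans avoid $S$.

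Multiply these expansions by each other and by $\lambda^{-M-1}$, and sum over $s$. The result is a combination of terms on $X'$ with hidden vertices in $Z$. It has the same leading coefficient along $\lambda$ as $\hat f$, and its only denominators involving $\xi_1$ are $\lambda$ and $\xi_1$.

Subtract from $f$ the corresponding functions of Claim A.4. This keeps $f$ in $W(X',Z)$, lowers the order of the pole along $\lambda$, and affects no other pole treated in this step. After finitely many subtractions, the only possible pole of $\hat f$ involving $\xi_1$ is along $\xi_1$ itself.

*Step 2: the remaining pole.* Put $C=X'\setminus\{1\}$ and
$$g=\operatorname{loc}_{\mathbf e_1}f-\operatorname{loc}_{-\mathbf e_1}f=\sum_mx_1^m\,g_m(\boldsymbol x_C).$$
By Claim A.1, $\hat f-\Phi(g)$ is polynomial in $\xi_1$. By (T2) it has negative degree in $\xi_1$, so it vanishes. Hence
$$\hat f=\sum_mm!\,\xi_1^{-m-1}\hat g_m,\qquad g_m\in W(C,Z).$$

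For $m=0$, apply induction and add $1$ to each plan as an isolated vertex. If $m\ge1$ and $g_m\ne0$, then $\partial_1g\ne0$, so $\pi(1)\in Z$. Moreover, (F3) for $\partial_1$ gives $g_m\in W(C,Z\setminus\{\pi(1)\})$. Apply induction and add the edge from the root $\pi(1)$ to $1$, with $k_{\pi(1)}=m$. ∎

To finish the proof of Theorem 4.1, let $f$ have bounded support and fit $T$. Translate each localization in (1) to the origin and apply Claim A.5. Choose one point $\xi^0$ at which none of the resulting forms vanishes.

Claim A.4 gives a finite rational combination of translates $\tau(\boldsymbol x-p)$ whose Laplace integral agrees with that of $f$ near $\xi^0$. By uniqueness of the Laplace transform, this combination equals $f$. Restricting all summands to a box that contains the support of $f$ writes it as a sum of weighted $T$-marginals. ∎

### A.3 PROOF OF THEOREM 4.2

Attaching hidden leaves does not change footprints, so one direction is Proposition 3.4. Conversely, let $f$ fit $T$ and have gap $\varepsilon$. Theorem 4.1 and the first paragraph of Section A.1 give
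$$f=\sum_s\gamma_sm_s,\qquad\gamma_s\in\mathbb Q.$$
Here the $m_s$ are unweighted marginals on a common tree $T^+$ of the required form, with unused leaves ranging over $[0,1]$. Let $\mathcal C$ be the set of all unweighted marginals on $T^+$.

**Closure.** The set $\mathcal C$ contains the indicators of rational boxes. It is closed under positive rational multiples, by rescaling one hidden variable.

It is also closed under sums. Given two theories, translate their hidden variables into two disjoint intervals, one per theory, and take the union of the two relations on each edge. The hidden vertices form a connected subtree, and every edge has a hidden end. So every solution uses the same theory on all edges, and the marginals add.

**Small boxes.** Fix $m=m_s$, and let $R_i$ be its relation between $x_i$ and $y_{\pi(i)}$. Let $\Omega$ be the set of hidden assignments, in a fixed bounding box, that satisfy all other relations. Take a rational grid of mesh at most $\delta$ that contains every boundary $x_i=\text{const}$ of the relations $R_i$, for all $s$. Let $Q$ be an open grid box.

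For a hidden vertex $v$, let $N_v$ be the set of values of $y_v$ that the slanted boundary lines of the relations $R_i$ with $\pi(i)=v$ attain over $Q$. It is a finite union of rational intervals of total length $O(\delta)$, uniformly in $Q$. If $y_v\notin N_v$, the truth values of these relations are constant on $Q$.

Order the hidden vertices. Let $\Omega_v\subseteq\Omega$ be the set on which $v$ is the first vertex with $y_v\in N_v$. It is defined by adding univariate constraints, and it has rational volume $\omega_v=O(\delta)$. On $Q$,
$$m=\kappa+\sum_v\mu_v,\qquad \mu_v(\boldsymbol x)=\operatorname{vol}\{\boldsymbol y\in\Omega_v:\text{all }R_i\text{ hold}\},$$
for a rational constant $\kappa$. Clearly $\mu_v\mathbf 1_Q\in\mathcal C$. Also $(\omega_v-\mu_v)\mathbf 1_Q\in\mathcal C$, because
$$\omega_v-\mu_v=\sum_i\operatorname{vol}\{\boldsymbol y\in\Omega_v:R_1,\dots,R_{i-1}\text{ hold and }R_i\text{ fails}\}.$$

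**Subtraction.** Whenever $\gamma_s<0$, write $\gamma_s\mu_v=\gamma_s\omega_v+|\gamma_s|(\omega_v-\mu_v)$. This gives
$$f\,\mathbf 1_Q=\kappa_Q\mathbf 1_Q+r_Q,\qquad \kappa_Q\in\mathbb Q,\quad r_Q\in\mathcal C,\quad 0\le r_Q\le K\delta,$$
where $K$ does not depend on $Q$ or $\delta$. Choose $\delta$ with $K\delta<\varepsilon$.

If $f$ does not vanish on $Q$, then $f\ge\varepsilon$ on a subset of $Q$ of positive measure, which forces $\kappa_Q>0$. So $f\mathbf 1_Q\in\mathcal C$ for every $Q$. Summing over the finitely many boxes that meet the support gives $f\in\mathcal C$. ∎

### A.4 PROOFS OF THEOREM 4.3 AND COROLLARY 4.4

*Proof of Theorem 4.3.* Given a factorization, realize each factor of the second kind by Theorem 4.2, using fresh hidden variables. Conjoin the resulting theories with those of the first kind. The primal graph is a forest, and the marginal is the product.

Conversely, let $f\neq0$ be the marginal of a theory on a tree. Cut the tree at its observed vertices. Each edge between observed vertices gives an indicator factor. Each connected component of hidden vertices, together with its observed neighbors, gives the marginal of a theory on a latent tree. So $f=\prod_sf_s$, and the factor graph is a tree. By Proposition 3.4, it remains only to make the factors gapped.

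Integrating out the variables outside $X_s$ shows that the marginal of $f$ on $X_s$ has the form
$$f_s\prod_{i\in X_s}\nu_{s,i}(x_i),\qquad\nu_{s,i}\ge0.$$
Let $A_i$ be the set on which the marginal of $f$ on $x_i$ is positive. Up to finitely many points, it is a finite union of rational intervals. The function $\nu_{s,i}$ is a factor of that univariate marginal, so it is positive almost everywhere on $A_i$.

Multiply each $f_s$ by $\prod_{i\in X_s}\mathbf 1[x_i\in A_i]$. This changes neither the product nor the fit. At almost every point where the new factor is positive, the marginal of $f$ on $X_s$ is positive. Such a point has a set of extensions of positive measure on which $f\ge\varepsilon$. The other factors are bounded above, so the new factor is bounded away from zero on its support. ∎

*Proof of Corollary 4.4.* One direction is Theorem 4.2. For the other, take a factorization from Theorem 4.3 and a cell inside the box on which all factors are polynomials. By irreducibility, one factor involves all $n$ variables and is nonconstant there. It must be of the second kind.

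Since the factor graph is a forest, the other factors are univariate. By irreducibility, they are constant on every such cell. So $f$ is a function that fits a latent tree, multiplied by univariate step functions. It fits the same tree. ∎

### A.5 PROOF OF THEOREM 5.1

**Necessity.** Cut the tree as in Section A.4. Every factor is pairwise, so $f$ is pairwise. Suppose that creases with scopes $\{i,j\}$ and $\{k,l\}$ interact. Each of the two pairs belongs to exactly one factor, since two factors share at most one variable.

If the pairs belong to different factors, their paths are disjoint. If they belong to the same factor, all other factors are polynomial near a generic point of the intersection of the creases. The two probes then interact in that factor, and (F3) makes the paths disjoint.

Finally, move each label at an internal vertex to a new pendant leaf, and prune unlabeled leaves. The resulting tree shows that the quartets are compatible.

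**Sufficiency.** Take a tree that witnesses compatibility, and suppress its vertices of degree two. It has at most $n-2$ internal vertices. Subdivide the edge at each leaf $i$ by a new vertex $\pi(i)$.

Every path now has at most $n$ hidden vertices. Every slanted crease has order at least $n$, so (F2) holds. The vertices $\pi(i)$ are distinct, and $\pi(i)$ lies on no path between two other leaves. So (F3) concerns only pairs of jumps, and it holds by compatibility. Theorem 4.2 applies.

**Sharpness.** Let $N=2n+1$, and define on $[0,1]^n$
$$\begin{aligned}
f={}&1+x_1x_2+x_1^N+2\sum_{i\ge2}x_i^N+\Big(\sum_kx_k\Big)\sum_{i<j}(x_i-x_j)_+^{n-1}\\
&+\sum_{i<j<k<l}(x_i-x_j)_+^n\,(x_k-x_l)_+^n .
\end{aligned}$$
This density is positive, $C^{n-2}$ and pairwise. Each crease $x_i=x_j$ has order exactly $n-1$ and interacts with $\partial_k$ for all $k\notin\{i,j\}$. The quartets are the $ij|kl$ with $i<j<k<l$. They are compatible, as witnessed by the caterpillar with leaves in the order $1,\dots,n$.

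Every piece has the leading form $x_1^N+2\sum_{i\ge2}x_i^N$. A factorization of this form would specialize to one of $x_1^N+2$, which is irreducible by Eisenstein's criterion. By Corollary 4.4, it suffices to show that $f$ fits no latent tree.

Suppose it fits one. We find $n$ hidden vertices on the path from $1$ to $n$, contradicting (F2). For $n=2$, we have $\partial_1\partial_2f\ne0$, so $\pi(1)\neq\pi(2)$.

For $n\ge3$ and $1<k<n$, let $v_k$ be the vertex at which leaf $k$ joins this path. Condition (F3) gives three facts:

- The quartet $1j|kn$ gives $v_j\ne v_k$ for $1<j<k<n$.
- The interaction of $\partial_1$ with $x_k=x_n$ gives $\pi(1)\notin\{v_k,\pi(n)\}$.
- The interaction of $\partial_n$ with $x_1=x_k$ gives $\pi(n)\ne v_k$.

So the $n$ vertices $\pi(1),v_2,\dots,v_{n-1},\pi(n)$ are distinct. ∎

### A.6 PROOF OF COROLLARY 5.4

If $w$ is such a product, then its factors and the edge relations of $\theta$ give a factorization as in Theorem 4.3.

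Conversely, take such a factorization of $f=w\cdot\mathbf 1[\theta]$. For each edge $ij$, the density jumps from $0$ to at least $\varepsilon$ across a crease with scope $\{i,j\}$. By (F2), no factor of the second kind has a slanted crease of order zero. So there is an indicator factor on $\{i,j\}$ for every edge.

These factors already connect all variables. Since the factor graph is a forest, every other factor is univariate. The indicators equal one on the solutions of $\theta$, so there $w$ is a product of gapped univariate functions. ∎
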